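# A One-Comparator Proof of Linear Convergence for Policy Mirror Descent with General Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfano, Yuan and Rebeschini proved that Approximate Mirror Policy Optimization (AMPO) converges, up to an error floor, for every mirror map and parameterization class. The rate is $O(1/T)$ for non-decreasing step-sizes and linear for geometrically increasing ones. The standard proof of such results first shows that each update is an improvement direction, and then uses this fact to change measure between two visitation distributions. We give a proof without these two stages. It compares the new iterate with a single mixture of the current and optimal policies, chosen so that its advantage over the new iterate is exactly the quantity to be bounded. We recover both rates, with a slightly smaller error floor and only three of the four concentrability conditions.

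## 1 Introduction

Policy mirror descent (PMD) is a family of reinforcement learning methods that move a policy towards actions of high value while penalizing a Bregman divergence from the previous policy. Xiao [13] showed that tabular PMD converges linearly, without regularization, if the step-size grows geometrically. Yuan et al. [15] extended this to log-linear policies. Alfano, Yuan and Rebeschini [1, Theorem 4.3] reached arbitrary parameterizations and mirror maps, assuming only an $L_2$ bound on the approximation error.

These analyses share one route, which also underlies the recent master recursion of Arda and Eryilmaz [2]. A three-point inequality is applied at the current policy, to show that the estimated one-step gain is nonnegative in every state. It is applied again at the optimal policy, which produces that gain averaged under the wrong state distribution. The sign information then justifies a change of measure. Approximation errors are bounded separately under each distribution.

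In this work, we prove the theorem of [1] with one comparison. Let $d^\star$ and $d^{t+1}$ be the visitation distributions of the optimal policy and the new iterate, with $d^\star\le\nu d^{t+1}$. Define the policy

$$
p_s=(1-\alpha_s)\pi^t_s+\alpha_s\pi^\star_s,\qquad \alpha_s=\frac{d^\star(s)}{\nu\, d^{t+1}(s)}. \tag{1}
$$

The normalized optimality gaps $\Delta_t=(1-\gamma)(V^\star(\mu)-V^t(\mu))$ then satisfy the identity

$$
\Delta_{t+1}-\Big(1-\frac1\nu\Big)\Delta_t=\mathbb E_{s\sim d^{t+1}}\langle Q^t_s,\;p_s-\pi^{t+1}_s\rangle . \tag{2}
$$

The right-hand side is bounded by one use of first-order optimality (Lemma 4.1) and one Cauchy–Schwarz estimate. Both rates follow (Theorem 4.2).

Our contribution is the comparator (1) and this derivation. The form of the resulting recursion, and the way it is solved, are due to Xiao [13]. No lemma of [1] or [13] is assumed. Appendix A compares the proofs and gives further credits.

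## 2 Preliminaries

Consider a Markov decision process with a possibly infinite state space $\mathcal S$, a finite action space $\mathcal A$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. As in [1], distributions are written as densities and measurability is tacit. For countable $\mathcal S$, integrals are sums.

A policy $\pi$ assigns to each state a point $\pi_s$ of the simplex $\Delta(\mathcal A)$. For a function $y$ on $\mathcal S\times\mathcal A$, write $y_s=y(s,\cdot)$ and $\|y\|^2_{L_2(v)}=\mathbb E_{(s,a)\sim v}[y(s,a)^2]$. Define

$$
Q^\pi(s,a)=\mathbb E_\pi\Big[\sum_{n\ge0}\gamma^n r(s_n,a_n)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V^\pi(s)=\langle Q^\pi_s,\pi_s\rangle .
$$

Let $\pi^\star$ maximize $V^\pi(\mu)=\mathbb E_{s\sim\mu}V^\pi(s)$. The visitation distribution of $\pi$ is

$$
d^\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P_\pi(s_n\in\cdot\mid s_0\sim\mu).
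$$

We use the performance difference identity of Kakade and Langford [6], whose short proof is recalled in Appendix B.1:

$$
(1-\gamma)\big(V^\pi(\mu)-V^{\pi'}(\mu)\big)=\int d^\pi(s)\,\langle Q^{\pi'}_s,\pi_s-\pi'_s\rangle\,ds. \tag{3}
$$

### 2.1 Mirror descent

Let $h$ be a mirror map in the sense of [1], defined on a convex set containing $\Delta(\mathcal A)$. In particular, $h$ is convex, and its conjugate $h^*$ satisfies $\nabla h(\nabla h^*(y))=y$ for all $y\in\mathbb R^{|\mathcal A|}$. Its Bregman divergence is

$$
\mathcal D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ \ge 0 .
$$

Dropping terms that do not depend on $u$, the Bregman projection of $\nabla h^*(y)$ onto the simplex is

$$
\Pi(y):=\operatorname*{argmin}_{u\in\Delta(\mathcal A)}\mathcal D_h(u,\nabla h^*(y))=\operatorname*{argmax}_{u\in\Delta(\mathcal A)}\big\{\langle y,u\rangle-h(u)\big\}.
$$

Suppose $h$ is differentiable at $x^+=\Pi(y)$. Differentiating the last objective along the segment from $x^+$ to $u$ gives

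$$
\langle y-\nabla h(x^+),\,u-x^+\rangle\le0\qquad\text{for all }u\in\Delta(\mathcal A). \tag{4}
$$

## 3 Approximate Mirror Policy Optimization

We abbreviate $Q^{\pi^t},V^{\pi^t},d^{\pi^t}$ to $Q^t,V^t,d^t$, and do the same for $\pi^\star$.

> **Algorithm 1 (AMPO [1]).** The inputs are a policy $\pi^0$, a mirror map $h$, a class $\mathcal F^\Theta$ of functions on $\mathcal S\times\mathcal A$, step-sizes $\eta_t>0$ and state-action distributions $v^t$. For $t=0,1,\dots$:
>
> 1. Choose $f^{t+1}\in\mathcal F^\Theta$ by regression on the target $Q^t+\eta_t^{-1}\nabla h(\pi^t)$ in $L_2(v^t)$.
> 2. Set $\pi^{t+1}_s=\Pi(\eta_tf^{t+1}_s)$ for every $s\in\mathcal S$.

Line 1 evaluates $\nabla h$ at every iterate, so differentiability at these points is part of the algorithm being well defined. The regression may be inexact and randomized, and $\mathbb E$ without a subscript averages over this randomness. The parameterization enters the analysis only through the residual

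$$
e^t:=f^{t+1}-Q^t-\eta_t^{-1}\nabla h(\pi^t).
$$

## 4 Theoretical analysis

We begin with the only property of the projection that we need. Competing with a point that moves a fraction $\alpha$ of the way to a target costs only the fraction $\alpha$ of the usual Bregman difference.

**Lemma 4.1.** *Let $x,x^\star\in\Delta(\mathcal A)$ and $x^+=\Pi(y)$, with $h$ differentiable at $x$ and $x^+$. If $\alpha\in[0,1]$ and $p=(1-\alpha)x+\alpha x^\star$, then*

$$
\langle y-\nabla h(x),\,p-x^+\rangle\le\alpha\big(\mathcal D_h(x^\star,x)-\mathcal D_h(x^\star,x^+)\big).
$$

*Proof.* In $L(u):=\mathcal D_h(u,x)-\mathcal D_h(u,x^+)$ the term $h(u)$ cancels, so $L$ is affine with slope $\nabla h(x^+)-\nabla h(x)$. Also $L(x)\le0\le L(x^+)$. By (4),

$$
\langle y-\nabla h(x),p-x^+\rangle\le L(p)-L(x^+)=\alpha L(x^\star)+(1-\alpha)L(x)-L(x^+)\le\alpha L(x^\star).\qquad\blacksquare
$$

### 4.1 Convergence for general policy parameterization

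We assume the following for all $t\ge0$, with (A2) and (A3) holding almost surely. Here $d\pi$ denotes the density $d(s)\pi(a\mid s)$.

**(A1)** *Approximation error.* $\mathbb E\|e^t\|^2_{L_2(v^t)}\le\varepsilon_{\rm approx}$.

**(A2)** *Concentrability.* Each $w\in\{d^\star\pi^\star,\ d^{t+1}\pi^t,\ d^{t+1}\pi^{t+1}\}$ has a density ratio $w/v^t$ with $\|w/v^t\|^2_{L_2(v^t)}\le C_v$.

**(A3)** *Distribution mismatch.* $d^\star(s)\le\nu\,d^t(s)$ for all $s\in\mathcal S$.

These are the assumptions of [1], where $\nu$ is written $\nu_\mu$, except that [1] also imposes (A2) on $d^\star\pi^t$. Integrating (A3) shows that $\nu\ge1$. Set

$$
\mathcal D^\star_t:=\mathbb E\int d^\star(s)\,\mathcal D_h(\pi^\star_s,\pi^t_s)\,ds,\qquad \delta:=(1+2\nu)\sqrt{C_v\,\varepsilon_{\rm approx}} .
$$

**Theorem 4.2.** *Assume (A1)–(A3).*

*(i) If $\eta_{t+1}\ge\eta_t$ for all $t$, then for every $T\ge1$,*

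$$
V^\star(\mu)-\frac1T\sum_{t<T}\mathbb E[V^t(\mu)]\le\frac1{(1-\gamma)T}\Big(\frac{\mathcal D^\star_0}{\eta_0}+\nu\Big)+\frac{\delta}{1-\gamma}.
$$

*(ii) If $\nu>1$ and $\eta_{t+1}\ge\frac{\nu}{\nu-1}\eta_t$ for all $t$, then for every $T\ge0$,*

$$
V^\star(\mu)-\mathbb E[V^T(\mu)]\le\frac1{1-\gamma}\Big(1-\frac1\nu\Big)^T\Big(1+\frac{\mathcal D^\star_0}{\eta_0(\nu-1)}\Big)+\frac{\delta}{1-\gamma}.
$$

Theorem 4.3 of [1] states the same bounds with $2+2\nu$ in place of $1+2\nu$, so it follows in full. The conditions $T\ge1$ in (i) and $\nu>1$ in (ii) are implicit there, since the formulas divide by $T$ and by $\nu-1$.

**Intuition.** We read (A3) as saying that $d^{t+1}$ contains a copy of $d^\star$ of mass $1/\nu$. The comparator (1) plays $\pi^\star$ on this copy, where it collects the advantage $\Delta_t/\nu$. On the remaining mass it plays $\pi^t$, whose advantage is zero. An update that does as well as the comparator therefore closes a fraction $1/\nu$ of the gap. The greedy update of policy iteration does as well as any comparator. By Lemma 4.1, so does AMPO, up to the residual and a telescoping term.

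**Proof.** We may assume $\mathcal D^\star_0<\infty$. Recall that $\Delta_t=(1-\gamma)(V^\star(\mu)-V^t(\mu))\in[0,1]$.

*Step 1: compare.* Fix $t$ and define $\alpha_s$ and $p_s$ by (1), with $\alpha_s=0$ where $d^{t+1}(s)=0$. By (A3), $\alpha_s\in[0,1]$ and $\nu d^{t+1}(s)\alpha_s=d^\star(s)$. Hence

$$
m:=\nu d^{t+1}(p-\pi^{t+1})=d^\star(\pi^\star-\pi^t)-\nu d^{t+1}(\pi^{t+1}-\pi^t). \tag{5}
$$

Apply Lemma 4.1 with $x=\pi^t_s$, $x^\star=\pi^\star_s$, $\alpha=\alpha_s$ and $y=\eta_tf^{t+1}_s$. Then $x^+=\pi^{t+1}_s$ and $y-\nabla h(x)=\eta_t(Q^t_s+e^t_s)$. Multiplying by $\nu d^{t+1}(s)/\eta_t$ gives

$$
\langle Q^t_s,m_s\rangle+\langle e^t_s,m_s\rangle+\frac{d^\star(s)}{\eta_t}\mathcal D_h(\pi^\star_s,\pi^{t+1}_s)\le\frac{d^\star(s)}{\eta_t}\mathcal D_h(\pi^\star_s,\pi^t_s). \tag{6}
$$

*Step 2: integrate.* By (3) and (5), the first term of (6) integrates to $\Delta_t-\nu(\Delta_t-\Delta_{t+1})$. This is identity (2). For the second term, note that

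$$
|m|\le\nu d^{t+1}(p+\pi^{t+1})\le d^\star\pi^\star+\nu d^{t+1}\pi^t+\nu d^{t+1}\pi^{t+1}.
$$

So (A2) gives $\|m/v^t\|_{L_2(v^t)}\le(1+2\nu)\sqrt{C_v}$. By Cauchy–Schwarz and (A1), $\mathbb E\int|\langle e^t_s,m_s\rangle|\,ds\le\delta$.

The other two terms of (6) are nonnegative, so we may integrate and take expectations. With $a_t:=\mathbb E\Delta_t$, we obtain

$$
\nu a_{t+1}+\frac{\mathcal D^\star_{t+1}}{\eta_t}\le\Phi_t+\delta,\qquad\text{where}\quad\Phi_t:=(\nu-1)a_t+\frac{\mathcal D^\star_t}{\eta_t}\ge0. \tag{7}
$$

By induction, every $\Phi_t$ is finite.

*Step 3: iterate.* In case (i), the left side of (7) is at least $a_{t+1}+\Phi_{t+1}$. Summing over $0\le t\le T-2$ and adding $a_0$ gives

$$
\sum_{t<T}a_t\le a_0+\Phi_0+T\delta\le\nu+\frac{\mathcal D^\star_0}{\eta_0}+T\delta .
$$

Dividing by $(1-\gamma)T$ proves (i).

In case (ii), put $\rho=1-1/\nu$. The left side of (7) is at least $\Phi_{t+1}/\rho$, so $\Phi_{t+1}\le\rho(\Phi_t+\delta)$. Since $\sum_{k\ge1}\rho^k=\nu-1$,

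$$
(\nu-1)a_T\le\Phi_T\le\rho^T\Big(\nu-1+\frac{\mathcal D^\star_0}{\eta_0}\Big)+(\nu-1)\delta .
$$

Dividing by $(1-\gamma)(\nu-1)$ proves (ii). $\blacksquare$

### 4.2 Convergence for dual averaging updates

Appendix A.3 of [1] proposes, as future work, replacing $\nabla h(\pi^t)$ in the regression target by $\eta_{t-1}f^t$. The same argument covers this variant.

**Corollary 4.3.** *Let $\eta_{-1}>0$ and $\pi^0_s=\Pi(\eta_{-1}f^0_s)$. Replace $\nabla h(\pi^t)$ by $\eta_{t-1}f^t$ in Line 1 of Algorithm 1 and in the definition of $e^t$. Then Theorem 4.2 holds with $\mathcal D_0^\star$ replaced by*

$$
\mathbb E_{s\sim d^\star}\big[h(\pi^\star_s)-h(\pi^0_s)-\langle\eta_{-1}f^0_s,\pi^\star_s-\pi^0_s\rangle\big].
$$

The proof is in Appendix B.2.

## 5 Conclusion

The mismatch assumption is exactly the condition that makes the weights in (1) lie in $[0,1]$. Using it to build a comparator reduces both convergence rates of AMPO to one optimality condition per state and iteration. It would be interesting to know whether the same comparator shortens the analysis of methods that measure the regression error by a Bregman divergence, such as that of Xiong, Fazel and Xiao [14].

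## Appendix A Related work

### A.1 Comparison with earlier proofs

The closest arguments are those of Xiao [13, Proposition 9 and Theorem 10], who builds on Lan [7], and of Alfano et al. [1, Appendix D]. The table lists what each proof uses to reach its one-step recursion.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Comparator policies | $\pi^t$ and $\pi^\star$ | $p$ |
| Bregman lemmas | Three-point identity, Pythagorean theorem, three-point descent | Lemma 4.1 |
| Statewise improvement inequality | Needed | Not needed |
| Change-of-measure inequality | Needed | Replaced by identity (2) |
| Quasi-monotonicity of the values | Used | Not used |
| Error terms estimated | Four | One |
| Performance difference identity | Used | Used |

Part of the length of [1] can be removed without a new idea. One can derive the three-point inequality directly from (4), and use $\nu$ throughout in place of per-iteration mismatch coefficients. The most economical form of the standard route that we know is the master recursion of Arda and Eryilmaz [2], stated for average-reward problems. It still uses the three-point inequality, the statewise improvement inequality derived from it, and two error quantities under two different distributions. The comparator (1) removes this two-stage structure.

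The two routes are related. The cases $\alpha=0$ and $\alpha=1$ of Lemma 4.1 are weak forms of the two standard inequalities, and the general case is their convex combination. The saving comes from proving the combination directly, at the cost of proving one of them, and doing so before any error is estimated. The contribution of $d^\star\pi^t$ in (5) is then absorbed by that of $\nu d^{t+1}\pi^t$. This is why the fourth concentrability condition disappears and the constant improves.

### A.2 Discussion on related work

*Borrowed ideas.* The fact that a difference of Bregman divergences is affine is the three-point identity of Chen and Teboulle [3] in another form. Testing a proximal step against a point between the current iterate and an optimum is a classical device in convex optimization [10, 11]. Mixtures of policies serve as updates in conservative policy iteration [6] and, with state-dependent weights, in safe policy iteration [8]. Our mixture appears only in the analysis, and its weights depend on the next iterate. We are not aware of an earlier use of (1) in the analysis of PMD.

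*Other approaches.* Johnson et al. [4] give a short Bellman-operator analysis of tabular PMD with adaptive step-sizes. Nanda and Chen [9] give one for natural policy gradient and for the policy dual averaging method of Ju and Lan [5], with an extension to linear function approximation. Both obtain rates free of mismatch coefficients, but neither covers AMPO with an arbitrary mirror map under (A1)–(A3). Sherman et al. [12] prove sublinear rates under a different assumption, variational gradient dominance.

## Appendix B Deferred proofs

### B.1 Proof of the performance difference identity

Let $(s_n,a_n)_{n\ge0}$ be a trajectory of $\pi$ with $s_0\sim\mu$. Since $Q^{\pi'}(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\mid s,a}V^{\pi'}(s')$ and $V^{\pi'}(s)=\langle Q^{\pi'}_s,\pi'_s\rangle$,

$$
\mathbb E_\pi\langle Q^{\pi'}_{s_n},\pi_{s_n}-\pi'_{s_n}\rangle=\mathbb E_\pi\big[r(s_n,a_n)+\gamma V^{\pi'}(s_{n+1})-V^{\pi'}(s_n)\big].
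$$

Multiply by $(1-\gamma)\gamma^n$ and sum over $n\ge0$. The left side becomes the integral in (3). Because $V^{\pi'}$ is bounded, the right side telescopes to $(1-\gamma)(V^\pi(\mu)-V^{\pi'}(\mu))$. $\blacksquare$

### B.2 Proof of Corollary 4.3

Fix $s$ and let

$$
B_t(u)=h(u)-h(\pi^t_s)-\langle\eta_{t-1}f^t_s,\,u-\pi^t_s\rangle .
$$

This function vanishes at $\pi^t_s$. It is nonnegative on $\Delta(\mathcal A)$, because $\pi^t_s$ maximizes $\langle\eta_{t-1}f^t_s,u\rangle-h(u)$ there. Hence $L=B_t-B_{t+1}$ satisfies $L(\pi^t_s)\le0\le L(\pi^{t+1}_s)$. Moreover, $L$ is affine with slope $\eta_tf^{t+1}_s-\eta_{t-1}f^t_s=\eta_t(Q^t_s+e^t_s)$. Therefore

$$
\eta_t\langle Q^t_s+e^t_s,\,p_s-\pi^{t+1}_s\rangle=L(p_s)-L(\pi^{t+1}_s)\le\alpha_sL(\pi^\star_s).
$$

Multiplying by $\nu d^{t+1}(s)/\eta_t$ gives (6), with $B_k(\pi^\star_s)$ in place of $\mathcal D_h(\pi^\star_s,\pi^k_s)$ for $k=t,t+1$. Steps 2 and 3 use only the nonnegativity of these quantities, so they apply unchanged. $\blacksquare$
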